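# A Dimension-Free Cutting Surface Algorithm for Stochastic Fairness in Dominant Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Singla and Mehrotra model fair multi-resource allocation under mean and variance information as a distributionally robust (DR) problem. They prove that a cutting surface algorithm for its sampled approximation (SA-DR) terminates finitely, given two optimization oracles. We replace finite termination by an explicit bound. In the regime where their three fairness properties are stated, with fairness parameter $\beta>1$, a modified algorithm reaches relative accuracy $\epsilon$ after $O((K/\epsilon)^{\max\{2,\beta\}})$ cuts. Here $K$ measures how well one reference distribution dominates the ambiguity set, and the order is tight for $\beta\ge2$. When each requirement has its own range, we construct a reference distribution with $K=32$. The number of cuts is then independent of the number of users, the number of resources and all data. If the chance constraints are imposed for every admissible distribution, we also remove the sampling and both oracles, and obtain a fully polynomial-time approximation scheme for the DR model. Three hardness results show the limits of this scheme.

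## 1. Introduction

A cloud operator must divide processors, memory and bandwidth among users before it knows what their jobs will consume. Often it has only a range for each requirement and bounds on its mean and variance. Lei, Singla and Mehrotra [1] formulate this decision as a DR fairness model with chance constraints. This paper studies how much computation that model requires.

Ghodsi et al. [2] introduce Dominant Resource Fairness, and Joe-Wong et al. [3] embed it in the family of Fairness on Dominant Shares (FDS) functions. The model of [1] optimizes the worst-case expectation of an FDS function, and it is solved there in two stages. First, the support is replaced by a sample. The error bound for this stage, based on [4], has an exponent inversely proportional to the dimension. Second, Theorem 1 of [1] shows that a cutting surface algorithm for the sampled model stops, given oracles for its master and separation problems. No bound on the number of iterations is given.

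Finite termination of such methods is classical [5], and it is also the guarantee in recent work on other DR models [6, 7]. Mutapcic and Boyd [8] give an iteration bound that is exponential in the dimension. Mehrotra and Papp [9] prove linear convergence of a central variant between consecutive feasibility cuts. Teo et al. [10] and Zhou et al. [11] obtain rates when the objective has a strongly convex term. Our iteration analysis follows the pattern of [10]. However, those rates involve Lipschitz and curvature constants, which for the fairness model vary with the dimension and the data.

We also use ideas from optimization with marginal information. Ghosal and Wiesemann [12] compute the worst-case value-at-risk under marginal moment bounds, and Proposition 1(b) is essentially their formula. Agrawal et al. [13] compare worst-case and independent couplings of fixed marginals through the correlation gap, and [14] studies a pairwise independent version. Padmanabhan et al. [15] and Altschuler and Boix-Adserà [16] optimize over couplings of fixed discrete marginals in polynomial time for structured costs. In our problem the marginals are unknown, their supports are continuous, and the allocation must be optimized as well.

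### 1.1. Contributions

We mix a small multiple of a reference distribution into every cut. Theorem 1 bounds the resulting number of cuts for an arbitrary family of distributions, and Proposition 4 gives a matching lower bound for $\beta\geq2$. For a box support, the bound depends only on $\epsilon$ and $\beta$. For the parameters used in all experiments of [1], it is $O(\epsilon^{-2})$.

Theorem 2 solves the unsampled model in time polynomial in the input length and $1/\epsilon$. It uses no oracle and no density bound. The allocation it returns satisfies the chance constraints exactly, under every distribution in the ambiguity set.

These conclusions require more structure than finite termination does. We assume a convex allocation set and $\beta>1$. Theorem 1 takes the efficiency parameter $\lambda=(1-\beta)/\beta$, and Theorem 2 allows every $\lambda\le(1-\beta)/\beta$. The chance constraints also appear in [1] in two forms, which we call *safe* and *coupled*. Corollary 1 covers both forms of the SA-DR model. Theorem 2 concerns the safe form, and Theorem 3 shows that it cannot hold for the coupled form unless P = NP.

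Section 2 states the model, and Section 3 gives two properties of the fairness function. Section 4 presents the algorithm, Section 5 treats running time, and Section 6 concludes. Proofs are in the appendices.

## 2. Model

There are $d$ users and $m$ resources, with capacities scaled to one. User $j$ receives $x_j$ jobs, each requiring a random amount $r_{ij}$ of resource $i$. Write $\xi=(r_{ij})$ and $\mu_j=\max_i r_{ij}$. The support $\Xi\subset\mathbb R_+^{m\times d}$ is compact, and every $\mu_j$ is positive on $\Xi$. The allocation set $\mathcal X\subset(0,\infty)^d$ is compact and convex. Positivity makes the FDS function $F$ bounded, as assumed in [1].

Throughout, let
$$\beta>1,\qquad \alpha=\frac{\beta-1}{\beta},\qquad \lambda\le-\alpha,\qquad q=\max\{2,\beta\}.$$
We minimize the loss
$$L(x,\xi)=-F(x,\xi)=\Big(\sum_j(\mu_jx_j)^{1-\beta}\Big)^{1/\beta}\Big(\sum_j\mu_jx_j\Big)^{\lambda+\alpha}.$$
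The loss is positive. In each of $x$ and $\xi$, it is nonincreasing and homogeneous of degree $\lambda$. Both factors are log-convex in $x$. By Hölder's inequality, $f_{\mathbb P}(x):=\mathbb E_{\mathbb P}[L(x,\xi)]$ is therefore log-convex, and hence convex.

The ambiguity set, which need not be convex, is
$$\mathcal P=\{\mathbb P\text{ on }\Xi:\ \underline u_{ij}\le\mathbb E_{\mathbb P}[r_{ij}]\le\bar u_{ij},\ \operatorname{var}_{\mathbb P}(r_{ij})\le\sigma_{ij}^2\ \ \forall i,j\}.$$
The SA-DR model is the case in which $\Xi$ is a list of $|\Omega|$ scenarios.

### 2.1. Two Forms of the Chance Constraints

Fix $\theta\in(0,1]$, and let
$$\mathcal P(x)=\Big\{\mathbb P\in\mathcal P:\ \mathbb P\Big(\sum_jr_{ij}x_j\le1\Big)\ge\theta\ \ \forall i\Big\},\qquad \mathcal X_S=\{x\in\mathcal X:\mathcal P(x)=\mathcal P\}.$$
The safe and coupled forms of the model are, respectively,
$$v_S=\inf_{x\in\mathcal X_S}\ \sup_{\mathbb P\in\mathcal P}f_{\mathbb P}(x),\qquad v_C=\inf_{x\in\mathcal X:\ \mathcal P(x)\neq\emptyset}\ \sup_{\mathbb P\in\mathcal P(x)}f_{\mathbb P}(x).$$
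The model in [1] is defined in the coupled form. Its algorithm, however, separates over all of $\mathcal P$ and imposes on $x$ the chance constraints of each generated distribution. Its master problems are thus relaxations of the safe form. The two forms agree if $\mathcal X_S=\mathcal X$, but not in general.

**Example 1.** Let $m=d=1$, $\beta=2$, $\lambda=-1/2$, $\theta=0.9$ and $\mathcal X=[1/4,1]$. Let $\Xi=\{1,2,3\}$, with mean $2$ and variance at most $1$. The admissible probability vectors are $(p,1-2p,p)$, and $p=1/2$ is the unique worst case at every $x$. Its chance constraint forces $x\le1/3$. With exact oracles, the algorithm of [1] therefore returns $x=1/3$, whose loss in both forms is $v_S=(\sqrt3+1)/2>1.36$. At $x=1/2$, the set $\mathcal P(x)$ requires $p\le0.1$, so $v_C<1.03$. Hence that algorithm need not solve the coupled form.

### 2.2. Box Support

When users report a range for each requirement, the support is a box.

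**Assumption 1.** *$\Xi=\prod_{i,j}[a_{ij},b_{ij}]$, where $0\le a_{ij}\le\underline u_{ij}\le\bar u_{ij}\le b_{ij}$.*

For $0<p\le1$, define
$$h_{ij}(p)=\min\Big\{b_{ij},\ a_{ij}+\frac{\bar u_{ij}-a_{ij}}p,\ \bar u_{ij}+\sigma_{ij}\sqrt{\frac{1-p}p}\Big\},\qquad \hat r_{ij}=\lim_{p\downarrow1-\theta}h_{ij}(p).$$

**Proposition 1.** *(a) If $\theta=1$ or $\Xi$ is convex, then $\mathcal X_S$ is convex.*

*(b) Under Assumption 1, $\mathcal X_S=\{x\in\mathcal X:\sum_j\hat r_{ij}x_j\le1\ \forall i\}$.*

## 3. Properties of the Stochastic Fairness Function

In Sections 3 and 4, let $\lambda=-\alpha$. We consider a nonempty family $\mathcal Q$ of distributions on $\Xi$, a nonempty convex set $\mathcal Y\subseteq\mathcal X$, and the problem
$$v=\inf_{x\in\mathcal Y}f(x),\qquad f(x)=\sup_{\mathbb P\in\mathcal Q}f_{\mathbb P}(x).\tag{1}$$
The safe form is the case $(\mathcal Q,\mathcal Y)=(\mathcal P,\mathcal X_S)$. Each distribution defines a norm on $\mathbb R^d$,
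$$N_{\mathbb P}(s)=\mathbb E_{\mathbb P}\big\|(\mu_j^{-\alpha}s_j)_j\big\|_\beta,$$
and $f_{\mathbb P}(x)=N_{\mathbb P}(x^{-\alpha})$, with powers taken coordinatewise. Propositions 1–3 are proved in Appendix A.

***Uniform Convexity.*** The first property is an inequality of Clarkson type. It measures the curvature of $f_{\mathbb P}$ in the norm $N_{\mathbb P}$, so no constant depending on the data appears.

**Proposition 2.** *For every $\mathbb P$ and all $x,x'\in\mathcal X$,*
$$f_{\mathbb P}\Big(\frac{x+x'}2\Big)^q+N_{\mathbb P}\Big(\frac{x^{-\alpha}-(x')^{-\alpha}}2\Big)^q\le\Big(\frac{f_{\mathbb P}(x)+f_{\mathbb P}(x')}2\Big)^q.$$

***Dominating Distributions.*** The second property lets the curvature of one distribution control all the others.

**Definition 1.** *A finite mixture $\mathbb P_0$ of members of $\mathcal Q$ is $K$-dominating if $N_{\mathbb P}(s)\le KN_{\mathbb P_0}(s)$ for all $\mathbb P\in\mathcal Q$ and $s\in\mathbb R^d$.*

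Necessarily $K\ge1$ and $f_{\mathbb P_0}\le f$. Let $\kappa=\max_j(\max_\Xi\mu_j/\min_\Xi\mu_j)$.

**Proposition 3.** *(a) Every member of $\mathcal Q$ is $\kappa^\alpha$-dominating.*

*(b) Every family $\mathcal Q$ has a $2d$-dominating mixture.*

*(c) Under Assumption 1, $\mathcal P$ has a $32$-dominating member with $O(m^2d^2)$ atoms. For rational data, it can be computed in polynomial time.*

## 4. An Anchored Cutting Surface Algorithm

Let $\mathbb P_0$ be $K$-dominating and let $0<\epsilon\le1$. Set
$$\eta=\frac\epsilon6,\qquad \zeta=\frac\eta4\Big(\frac\eta{52K}\Big)^q.$$
When separation returns $\mathbb P_k$, we add the cut of the mixture $\eta\mathbb P_0+(1-\eta)\mathbb P_k$. After $t$ cuts, the master objective and its optimal value are
$$M_t(x)=\eta f_{\mathbb P_0}(x)+(1-\eta)\max_{0\le k\le t}f_{\mathbb P_k}(x),\qquad \ell_t=\inf_{x\in\mathcal Y}M_t(x).$$
Since $M_t\le f$, the cuts are valid even when $\mathcal Q$ is not convex.

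**Algorithm 1 (Anchored Cutting Surface Algorithm).**

- **Initialize:** $t=0$.
- **Step 1:** Find $x_t\in\mathcal Y$ with $M_t(x_t)\le(1+\zeta)\ell_t$.
- **Step 2:** Find $\mathbb P_{t+1}\in\mathcal Q$ with $f_{\mathbb P_{t+1}}(x_t)\ge(1-\eta)f(x_t)$.
- **Step 3:** Compute $M_{t+1}(x_t)/M_t(x_t)$ to within $\eta/4$. If the result is at most $1+3\eta/4$, return $x_t$ and $U=M_{t+1}(x_t)/(1-\eta)^2$. Otherwise increase $t$ by one and repeat from Step 1.

**Theorem 1.** *Let $\beta>1$ and $\lambda=(1-\beta)/\beta$. Applied to (1), Algorithm 1 stops at an index*
$$t\le2\,(312K/\epsilon)^q,$$
*and its output satisfies $f(x_t)\le U\le(1+\epsilon)\ell_t\le(1+\epsilon)v$.*

*In particular, under Assumption 1, every feasible instance of the safe DR model is solved to relative accuracy $\epsilon$ with at most $2(10^4/\epsilon)^q$ cuts. This bound does not depend on $d$, $m$, $\theta$, $\mathcal X$, the ranges or the moment bounds.*

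In the SA-DR model, $\mathcal P(x)$ depends only on which scenarios violate which capacities. Each violation pattern gives an instance of (1), which leads to a guarantee for both forms.

**Corollary 1.** *Let $\Xi$ consist of $|\Omega|$ scenarios. For any $\theta$, either form of the SA-DR model, if feasible, is solved to relative accuracy $\epsilon$ by at most $(m|\Omega|+1)^d$ runs of Algorithm 1, each with $K=\min\{\kappa^\alpha,2d\}$. One run suffices for the safe form with $\theta=1$.*

For $\beta\ge2$, the dependence of the general bound on both $K$ and $\epsilon$ is optimal.

**Proposition 4.** *Let $\beta\ge2$, $K\ge6$ and $0<\epsilon\le1/12$. There are an SA-DR instance with $\mathcal X_S=\mathcal X$, a $K$-dominating $\mathbb P_0$ and an exact separation oracle with the following property. Any method whose cuts are mixtures of $\mathbb P_0$ and oracle answers needs at least*
$$\Big\lfloor\tfrac12\big(K/(96\epsilon)\big)^\beta\Big\rfloor$$
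*oracle calls before its master value $\ell$ satisfies $v\le(1+\epsilon)\ell$.*

These three results are proved in Appendix B.

## 5. Computational Complexity

### 5.1. Solving the DR Model without Sampling or Oracles

Uniform sampling can require exponentially many scenarios, even at fixed accuracy. Take $m=1$, $\beta=2$, $\lambda=-1/2$, $\Xi=[1,3]^d$ and $\mathcal X=[1/(4d),1]^d$, with vacuous moment bounds. Then $v_S=\sqrt3\,d$. By Hoeffding's inequality, all sampled scenarios satisfy $\sum_jr_{1j}\le2.5d$ with probability at least $1-|\Omega|e^{-d/8}$. In that event $x_j=1/(2.5d)$ is safe for the sample, so the sampled value is at most $\sqrt{2.5}\,d<0.92\,v_S$. We therefore work with the DR model directly.

**Assumption 2.** *The ranges, the moment bounds and $\theta$ are rational, and $\mathcal X$ is a polytope given by rational inequalities. The input includes a rational $x^\circ\in\mathcal X$ and a rational $\tau\in(0,1)$ with $\sum_j\hat r_{ij}x_j^\circ\le1-\tau$ for all $i$.*

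The point $x^\circ$ is used only to round the square roots in $\hat r_{ij}$.

**Theorem 2.** *Fix rational $\beta>1$ and $\lambda\le(1-\beta)/\beta$. Under Assumptions 1 and 2, a deterministic algorithm finds a rational $\hat x\in\mathcal X_S$ with*
$$\sup_{\mathbb P\in\mathcal P}f_{\mathbb P}(\hat x)\le(1+\epsilon)v_S,$$
*and estimates $v_S$ within a factor $1+\epsilon$, in time polynomial in the binary input length and $1/\epsilon$. For $\lambda=(1-\beta)/\beta$, it is an implementation of Algorithm 1.*

The proof is in Appendix C.

### 5.2. Limits of Tractability

The next result, proved in Appendix D, concerns three possible extensions of Theorem 2: to high precision, to the coupled form, and to arbitrary scenario lists.

**Theorem 3.** *Let $\beta=2$, $\lambda=-1/2$ and $\theta=1$. Unless P = NP, the following statements hold.*

*(a) Under Assumptions 1 and 2, $v_S$ cannot be approximated within a factor $1+\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

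*(b) There is a constant $\epsilon_0>0$ such that, under Assumptions 1 and 2, $v_C$ cannot be approximated within a factor $1+\epsilon_0$ in polynomial time.*

*(c) For an explicit list of scenarios, no polynomial-time algorithm decides whether $\mathcal P$ is nonempty, that is, whether the separation problem of [1] is feasible.*

## 6. Conclusions

We strengthened the finite termination theorem of [1] to an explicit bound on the number of cuts. For a box support the bound is independent of the instance, and the safe DR model has a fully polynomial-time approximation scheme. The constants are large and have not been optimized, and we make no claim about practical running times.

Two questions remain open. Proposition 4 uses a scenario list and $\beta\ge2$, so a smaller exponent may be possible for boxes or for $1<\beta<2$. Also, Theorem 3(b) uses many resources, so the coupled DR model may admit an approximation scheme when $m$ is fixed.

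## Appendix A. Proofs for the Model and the Fairness Function

***Proof of Proposition 1.*** (a) For $\theta=1$, the set $\mathcal X_S$ is the intersection of $\mathcal X$ with a family of half-spaces.

Now let $\Xi$ be convex. Suppose that, under some $\mathbb P\in\mathcal P$, a convex combination of $x$ and $x'$ violates capacity $i$ on an event $A$ with $\mathbb P(A)>1-\theta$. The law of $\mathbb E[\xi\mid\mathbf 1_A]$ lies in $\mathcal P$, because conditioning preserves means and does not increase variances. Its atom $\mathbb E[\xi\mid A]$ violates capacity $i$ at the convex combination, and hence at $x$ or at $x'$. One of these two points is therefore not safe.

(b) Let $\mathbb P\in\mathcal P$ and $\mathbb P(A)=p>0$. Then $\mathbb E[r_{ij}\mid A]\le h_{ij}(p)$. The first two bounds in $h_{ij}$ follow from the range and the mean. The third follows from $\operatorname{cov}(r_{ij},\mathbf 1_A)\le\sigma_{ij}\sqrt{p(1-p)}$. If $x$ violates capacity $i$ on $A$ and $p>1-\theta$, then, since $h_{ij}$ is nonincreasing,
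$$1<\sum_jh_{ij}(p)x_j\le\sum_j\hat r_{ij}x_j.$$

Conversely, suppose $\sum_j\hat r_{ij}x_j>1$. Choose $p\in(1-\theta,1)$ with $\sum_jh_{ij}(p)x_j>1$. Let $\xi$ equal the matrix $h(p)$ with probability $p$, and $(\bar u-ph(p))/(1-p)$ otherwise. Both matrices lie in $\Xi$, and the mean is $\bar u$. The variances are $(h_{ij}(p)-\bar u_{ij})^2p/(1-p)\le\sigma_{ij}^2$. This law lies in $\mathcal P$ and shows that $x\notin\mathcal X_S$. ∎

***Proof of Proposition 2.*** Put $s=x^{-\alpha}$, $s'=(x')^{-\alpha}$ and $\bar s=((x+x')/2)^{-\alpha}$. Let $g=(s+s')/2$ and $h=|s-s'|/2$. The arithmetic–geometric mean inequality gives $\bar s_j^2\le s_js_j'=g_j^2-h_j^2$. Since $q\ge2$, it follows that $\bar s_j^q+h_j^q\le g_j^q$.

By the reverse Minkowski inequality for the exponents $\beta/q\le1$ and $1/q\le1$, the maps
$$y\mapsto\Big(\sum_j\mu_j^{1-\beta}y_j^{\beta/q}\Big)^{q/\beta}\qquad\text{and}\qquad Y\mapsto\big(\mathbb E_{\mathbb P}Y^{1/q}\big)^q$$
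are superadditive on nonnegative arguments. They are also monotone. Their composition $y\mapsto N_{\mathbb P}(y^{1/q})^q$ thus has both properties, so
$$N_{\mathbb P}(\bar s)^q+N_{\mathbb P}(h)^q\le N_{\mathbb P}(g)^q.$$
Finally, $N_{\mathbb P}(g)\le(f_{\mathbb P}(x)+f_{\mathbb P}(x'))/2$ by the triangle inequality. ∎

***Proof of Proposition 3.*** (a) The values of $\mu_j^{-\alpha}$ at any two points of $\Xi$ differ by a factor of at most $\kappa^\alpha$.

(b) For each $j$, choose $\mathbb P^j\in\mathcal Q$ attaining at least half of $\sup_{\mathbb P\in\mathcal Q}\mathbb E_{\mathbb P}\mu_j^{-\alpha}$. Let $\mathbb P_0$ be their uniform mixture. Then
$$N_{\mathbb P}(s)\le\sum_j|s_j|\,\mathbb E_{\mathbb P}\mu_j^{-\alpha}\le2\sum_jN_{\mathbb P^j}(s)=2dN_{\mathbb P_0}(s).$$

(c) *Marginals.* Fix $(i,j)$, drop the indices, and write $u=\underline u$. If $u=a$, let $r=u$ under $\mathbb P_0$. Otherwise put
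$$p=\min\Big\{\frac12,\ \frac{\sigma^2}{\sigma^2+(u-a)^2},\ \frac{b-u}{b-a}\Big\}.$$
Let $r=a$ with probability $p$, and $r=u+p(u-a)/(1-p)$ otherwise. This law has mean $u$, variance at most $\sigma^2$, and support in $[a,\min\{b,2u\}]$. We claim that
$$\mathbb P(r\le t)\le4\,\mathbb P_0(r\le4t)\qquad\forall\,\mathbb P\in\mathcal P,\ t>0.\tag{2}$$
For $t<a$ the left side is zero, and for $t\ge u/2$ the right side is four. For $a\le t<u/2$, the inequalities of Cantelli and Markov give
$$\mathbb P(r\le t)\le\frac{\sigma^2}{\sigma^2+(u-t)^2}\le\frac{4\sigma^2}{\sigma^2+(u-a)^2},\qquad \mathbb P(r\le t)\le\frac{b-u}{b-t}\le\frac{2(b-u)}{b-a}.$$
Hence $\mathbb P(r\le t)\le4p$, which proves (2).

*Coupling.* Within column $j$, make all $r_{ij}$ nondecreasing functions of one uniform random variable. The column then takes at most $m+1$ values. The events $\{r_{ij}\le4t\}$, $i=1,\dots,m$, are nested, so (2) gives
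$$\mathbb P(\mu_j\le t)\le4\min_i\mathbb P_0(r_{ij}\le4t)=4\,\mathbb P_0(\mu_j/4\le t).\tag{3}$$

Make the columns pairwise independent, using the support reduction of Koller and Megiddo [17]. That is, append one independent column at a time. After each addition, replace the probabilities on the current support by a basic feasible solution of the system that prescribes all one-column and two-column marginals. This system has $O(m^2d^2)$ equations, with $0/1$ coefficients and right sides of polynomial length. The resulting $\mathbb P_0\in\mathcal P$ has the stated size and is found in polynomial time.

*Domination.* Fix $s$ and $t>0$. Let $w_j=|s_j|^\beta\mu_j^{1-\beta}$, $W=\sum_jw_j$ and $c=4^{\beta-1}$. Put
$$A=\sum_j\min\{cw_j/t,1\},\qquad M=\mathbb E_{\mathbb P_0}A.$$
The function $\min\{w_j/t,1\}$ is nonnegative and nonincreasing in $\mu_j$. Therefore (3) gives
$$\mathbb E_{\mathbb P}\min\{W/t,1\}\le\min\{4M,1\}.$$

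Pairwise independence gives $\mathbb E_{\mathbb P_0}A^2\le M^2+M$. Moreover, $\min\{A,1\}\ge2hA-h^2A^2$ for $0\le h\le1/2$. Choosing $h=\min\{1/2,1/(M+1)\}$ yields $\mathbb E_{\mathbb P_0}\min\{A,1\}\ge\frac12\min\{M,1\}$. Since $\min\{A,1\}=\min\{cW/t,1\}$, we obtain
$$\mathbb E_{\mathbb P}\min\{W/t,1\}\le8\,\mathbb E_{\mathbb P_0}\min\{cW/t,1\}.$$
Integrate this inequality over $t$, using
$$\int_0^\infty\min\{W/t,1\}\,t^{1/\beta-1}\,dt=\frac{\beta^2}{\beta-1}W^{1/\beta}.$$
The result is $N_{\mathbb P}(s)\le8c^{1/\beta}N_{\mathbb P_0}(s)\le32N_{\mathbb P_0}(s)$. ∎

## Appendix B. Proofs for the Cutting Surface Algorithm

***Proof of Theorem 1.*** Scale all losses and norms so that $v=1$. We have $f_{\mathbb P_0}\le M_t\le M_{t+1}\le f$, and thus $0<\ell_t\le\ell_{t+1}\le1$. Step 2 ensures
$$M_{t+1}(x_t)\ge(1-\eta)^2f(x_t)\ge(1-\eta)^2.\tag{4}$$
At termination, $M_{t+1}(x_t)\le(1+\eta)(1+\zeta)\ell_t$. Since $\zeta\le\eta=\epsilon/6$,
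$$f(x_t)\le U\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\ell_t\le(1+\epsilon)\ell_t.$$

Now suppose that iteration $t$ does not stop. Define
$$g_t=1+\eta-\ell_t,\qquad G=M_{t+1}(x_t)-\ell_t,\qquad D=\ell_{t+1}-\ell_t+2\zeta,$$
and let $H=\frac12N_{\mathbb P_0}(x_t^{-\alpha}-x_{t+1}^{-\alpha})$.

*The new cut is substantially violated.* Step 3 gives $M_{t+1}(x_t)>(1+\eta/2)\ell_t$. Together with (4), this implies $G\ge(1-\eta)^2\eta/(2+\eta)\ge\eta/4$. Inequality (4) also gives $G\ge g_t-3\eta$. Hence
$$g_t\le13G.\tag{5}$$

*Domination bounds the violation.* By the triangle inequality and Definition 1, each $f_{\mathbb P_k}$ changes by at most $2KH$ between $x_t$ and $x_{t+1}$. The same then holds for $M_{t+1}$. Since $M_{t+1}(x_{t+1})\le\ell_{t+1}+\zeta$,
$$G\le D+2KH.\tag{6}$$

*Curvature bounds the movement.* Let $\bar x=(x_t+x_{t+1})/2\in\mathcal Y$, and let $A=(f_{\mathbb P_0}(x_t)+f_{\mathbb P_0}(x_{t+1}))/2$. Note that $A\le1+\zeta$. By convexity of $\max_{k\le t}f_{\mathbb P_k}$,
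$$\ell_t\le M_t(\bar x)\le\frac{\ell_t+\ell_{t+1}}2+\zeta-\eta\big(A-f_{\mathbb P_0}(\bar x)\big).$$
Thus $A-f_{\mathbb P_0}(\bar x)\le D/(2\eta)$. Proposition 2 now gives
$$H^q\le A^q-f_{\mathbb P_0}(\bar x)^q\le qA^{q-1}\frac D{2\eta}.$$
As $(q/2)^{1/q}\le e^{1/(2e)}<1.21$ and $1+\zeta\le7/6$, we obtain
$$H\le\tfrac32(D/\eta)^{1/q}.\tag{7}$$

*Counting the iterations.* If $D\le\eta$, then $D\le(D/\eta)^{1/q}$, and (5)–(7) give $g_t\le52K(D/\eta)^{1/q}$. If $D>\eta$, the same inequality holds because $g_t\le2$. By $g_t\ge\eta$ and the choice of $\zeta$,
$$g_t-g_{t+1}=D-2\zeta\ge cg_t^q,\qquad c=\frac\eta{2(52K)^q}.$$
Convexity of $g\mapsto g^{1-q}$ yields
$$g_{t+1}^{1-q}-g_t^{1-q}\ge(q-1)g_t^{-q}(g_t-g_{t+1})\ge c.$$
If iterations $0,\dots,T-1$ do not stop, then $Tc\le g_T^{1-q}\le\eta^{1-q}$. This is $T\le2(312K/\epsilon)^q$.

The statement for boxes follows from Propositions 1(b) and 3(c), since $312\cdot32<10^4$. ∎

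***Proof of Corollary 1.*** Partition $\mathcal X$ according to which of the $m|\Omega|$ inequalities $\sum_jr_{ij}^\omega x_j\le1$ hold. Each part is convex, and $\mathcal P(x)$ is constant on it. Scaling $x$ down slightly preserves its pattern and moves it off all the hyperplanes. The number of parts is therefore at most the number of open regions of the arrangement, which is at most $(m|\Omega|+1)^d$.

For the coupled form, keep the parts with $\mathcal P(x)\ne\emptyset$. For the safe form, keep those with $\mathcal P(x)=\mathcal P$. Run Algorithm 1 on each retained part, with $\mathcal Q=\mathcal P(x)$ and with $\mathbb P_0$ from Proposition 3(a) or (b). Theorem 1 does not require $\mathcal Y$ to be closed, so it applies to every run. The output with the smallest $U$ has the required accuracy. For the safe form with $\theta=1$, Proposition 1(a) allows a single run on $\mathcal X_S$. ∎

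***Proof of Proposition 4.*** Let $k$ be the claimed number of calls. We may assume $k\ge1$. Put $n=2k$ and $\gamma=12\epsilon$. There are users $0,\dots,n$, and
$$\mathcal X=\Big\{x:\ x_0=1,\ \ \tfrac12\le x_j\le\tfrac32\ (j\ge1),\ \ \sum_{j=1}^nx_j\le n\Big\}.$$
We describe a scenario by $Z=(\mu_j^{-\alpha})_j$, allowing zero entries for now. The scenarios are
$$Z^A=e_0,\qquad Z^B=\tfrac12n^{-1/\beta}\sum_{j=1}^ne_j,\qquad Z^j=\gamma e_j\quad(1\le j\le n).$$
The ambiguity set is the polytope of probability vectors with $p_A+p_B=1/2$. Every $x\in\mathcal X$ has $x_j\le1$ for some $j\ge1$. Equal masses on $A$ and $j$ then show that $v\ge(1+12\epsilon)/2$.

Let $\mathbb P_0$ put masses $1/4,1/4,1/2$ on the scenarios $A,B,1$. With $S=\|(s_1,\dots,s_n)\|_\beta$, we have
$$N_{\mathbb P}(s)\le\tfrac12|s_0|+\big(\tfrac14n^{-1/\beta}+\tfrac\gamma2\big)S,\qquad N_{\mathbb P_0}(s)\ge\tfrac14|s_0|+\tfrac18n^{-1/\beta}S.$$
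The ratio is at most $2+4\gamma n^{1/\beta}\le2+K/2<K$.

Let the oracle return a maximizing vertex of the ambiguity set. Each vertex gives positive mass to exactly one of the scenarios $1,\dots,n$. After fewer than $k$ calls, at most $k$ of these scenarios occur in $\mathbb P_0$ and the answers. Set $x_j=3/2$ on $k$ indices that include them, and $x_j=1/2$ on the other $k$ indices. At this point of $\mathcal X$, the loss is at most $1$ in $A$ and $B$. It is at most $\gamma\sqrt{2/3}<10\epsilon$ in every other scenario that occurs. Hence $\ell\le(1+10\epsilon)/2$, and
$$(1+\epsilon)\ell<(1+12\epsilon)/2\le v.$$

It remains to realize this as an SA-DR instance. Replace the zero entries of each $Z$ by a small $\delta>0$. Each $N_{\mathbb P}(s)$ changes by at most $\delta\|s\|_\beta$, so both strict inequalities persist. Set $r_{1j}=\nu Z_j^{-1/\alpha}$, with $\nu$ so small that the capacity is never reached. This multiplies all losses by one constant.

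Finally, add a second resource used only by user $0$. Its requirement is $2\nu'$ in $A$ and $B$, and $\nu'$ otherwise, with $\nu'$ so small that it is never dominant. Fixing its mean at $3\nu'/2$ enforces $p_A+p_B=1/2$. All other moment bounds are chosen to be vacuous. ∎

## Appendix C. Proof of the Approximation Scheme

Here "polynomial" means polynomial in the input length and $1/\epsilon$, and constants may depend on $\beta$ and $\lambda$. We write $f=\sup_{\mathbb P\in\mathcal P}f_{\mathbb P}$. The vertices of $\mathcal X$ are positive rational vectors, and $\mu_j\ge a_j^*:=\max_ia_{ij}>0$. Hence $|\ln x_j|$, $|\ln\mu_j|$ and $|\ln L|$ are polynomially bounded on $\mathcal X\times\Xi$.

We use a standard consequence of the ellipsoid method [18, Section 4.3]. Suppose that a convex function on a rational polytope can be evaluated in time polynomial in the input length and the number of digits required. Suppose also that its absolute value and its Lipschitz constant are at most $C$. Then a rational feasible point within $\delta$ of the minimum value can be found in time polynomial in the input length, $\log C$ and $\log(1/\delta)$.

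The following lemma implements separation. Its last step combines a dynamic programming formulation, as in [15], with geometric rounding of states, as in [19].

**Lemma 1.** *Given a rational $x\in\mathcal X$ and $\eta\in(0,1)$, one can compute a finitely supported rational $\mathbb P\in\mathcal P$ with $f_{\mathbb P}(x)\ge(1-\eta)f(x)$. The running time is polynomial in $1/\eta$ and the lengths of the instance and of $x$. The length of $\mathbb P$ is polynomial in $1/\eta$ and the length of the instance alone.*

*Proof.* Let $\delta$ be the reciprocal of an integer, and a sufficiently small constant multiple of $\eta$.

*Fixing the means.* Take any $\mathbb P\in\mathcal P$. If an entry $r$ has $\mathbb Er>\underline u$, replace it by
$$a+\frac{\underline u-a}{\mathbb Er-a}(r-a)\in[a,r].$$
The mean becomes $\underline u$, the variance does not increase, and the loss does not decrease. It thus suffices to optimize under the constraints
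$$\mathbb E[r_{ij}]=\underline u_{ij},\qquad \mathbb E[(r_{ij}-\underline u_{ij})^2]\le\sigma_{ij}^2,\tag{8}$$
which are linear in the distribution.

*Discretizing each entry.* For $w>0$, divide each of the intervals $[0,w],[w,2w],[2w,4w],\dots$ into $1/\delta$ equal parts. Let $\Gamma(w)$ be the set of all endpoints. Fix $(i,j)$ and drop the indices. If $\sigma=0$, use the grid $G=\{\underline u\}$. Otherwise put $\sigma'=\min\{\sigma^2,1\}\le\sigma$ and use
$$G=[a,b]\cap\big(\{a,b\}\cup\Gamma(a_j^*)\cup(\underline u\pm\Gamma(\sigma'))\big).$$
This rational grid has polynomial size and contains $\underline u$. If $r$ lies strictly between two consecutive grid points, their distance is at most
$$\delta\min\big\{\max\{r,a_j^*\},\ \max\{|r-\underline u|,\sigma\}\big\}.$$

Given a law satisfying (8), round each entry randomly to its neighboring grid points, preserving its conditional mean. Each $\mu_j$ grows by a factor of at most $1+\delta$. Each variance becomes at most
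$$\sigma^2+\tfrac{\delta^2}4\,\mathbb E\max\{(r-\underline u)^2,\sigma^2\}\le(1+\delta^2/2)\sigma^2.$$
Now mix in the point mass at the matrix $\underline u$ with weight $\delta$. Since $(1-\delta)(1+\delta^2/2)\le1$, the new law satisfies (8) exactly. It is supported on the product grid, and it retains at least a fraction $(1-\delta)(1+\delta)^\lambda$ of the expected loss.

*Optimizing over the product grid.* Read a grid matrix one entry at a time, column by column. Maintain a state consisting of the running maximum of the current column and two sums $\tilde W$ and $\tilde S$, both initially zero. At the end of column $j$, add to $\tilde W$ a rational upper approximation of $(\mu_jx_j)^{1-\beta}$ within a factor $1+\delta$, and add $\mu_jx_j$ to $\tilde S$. Then round both sums up to integer powers of $1+\delta/d$.

There are polynomially many states, and the final sums exceed the true sums by factors of at most $e^{2\delta}$. Label each final state with a rational number $\tilde L$ within a factor $1+\delta$ of $\tilde W^{1/\beta}\tilde S^{\lambda+\alpha}$. Then $|\ln(\tilde L/L)|=O(\delta)$ for every grid matrix.

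The states form a layered acyclic graph whose arcs are labeled by grid values. Paths from the initial state to the last layer correspond bijectively to grid matrices. A distribution on grid matrices induces a unit flow. Conversely, every unit flow decomposes into at most as many paths as there are arcs. The constraints (8) and the objective $\mathbb E\tilde L$ are linear in the flow.

Solve this linear program and decompose a basic optimal solution into paths. The resulting $\mathbb P$ lies in $\mathcal P$ and satisfies $f_{\mathbb P}(x)\ge(1-O(\delta))f(x)$. The bounds on the size of the graph and on the constraint coefficients do not depend on the length of $x$, which gives the last assertion. ∎

***Proof of Theorem 2.*** *Rounding the safe polytope.* For a small rational $\delta>0$, choose rational numbers $r_{ij}^+\in[\hat r_{ij},(1+\tau\delta)\hat r_{ij}]$. Let
$$\mathcal X^+=\Big\{x\in\mathcal X:\sum_jr_{ij}^+x_j\le1\ \ \forall i\Big\}\subseteq\mathcal X_S.$$
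For every $x\in\mathcal X_S$, the point $x'=(1-\delta)x+\delta x^\circ$ lies in $\mathcal X^+$, because $(1+\tau\delta)(1-\tau\delta)\le1$. Also $x'\ge(1-\delta)x$, so $f_{\mathbb P}(x')\le(1-\delta)^\lambda f_{\mathbb P}(x)$ for all $\mathbb P$. Each master problem below can therefore be solved to any inverse-polynomial tolerance by the ellipsoid method on $\mathcal X^+$, with an exactly safe output.

*The case $\lambda=-\alpha$.* Run Algorithm 1 with the distribution of Proposition 3(c). Use the ellipsoid method for Step 1 and Lemma 1 for Step 2. By Theorem 1 there are $O(\epsilon^{-q})$ iterations. By Lemma 1, the lengths of all cuts obey one polynomial bound. The total time is polynomial, and $U$ provides the estimate of $v_S$.

*The case $\lambda<-\alpha$.* We replace the reference term by a logarithmic one. Let
$$x_j^{\max}=\max_{\mathcal X}x_j,\qquad R(x)=\sum_j\ln(x_j^{\max}/x_j).$$
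Choose a polynomially bounded integer $B\ge d$ with $0\le R\le B$ on $\mathcal X$. Set $\eta=\epsilon/8$, $\Lambda=|\lambda|+1$, and
$$D_0=\min\Big\{\frac\eta4,\ \frac{2\eta}B\ln\cosh\frac\eta{8\Lambda}\Big\},\qquad \zeta=\frac{D_0}4.$$
Let $\mathbb P_0$ be the point mass at $\underline u$, and use the master problems
$$\Phi_t(x)=\max_{0\le k\le t}\ln f_{\mathbb P_k}(x)+\frac\eta BR(x),\qquad \phi_t=\min_{\mathcal X_S}\Phi_t\le\ln v_S+\eta.$$
The function $\Phi_t$ is convex and nonincreasing. By monotonicity and homogeneity, it is $\Lambda$-Lipschitz with respect to $\|\ln x-\ln x'\|_\infty$.

At iteration $t$, find $x_t\in\mathcal X_S$ with $\Phi_t(x_t)\le\phi_t+\zeta$. Use Lemma 1 to find $\mathbb P_{t+1}$ with $\ln f_{\mathbb P_{t+1}}(x_t)\ge\ln f(x_t)-\eta$. Compute $\Phi_{t+1}(x_t)-\Phi_t(x_t)$ to within $\eta/4$, and stop if the result is at most $3\eta/4$. At termination,
$$\ln f(x_t)\le\Phi_{t+1}(x_t)+\eta\le\phi_t+\zeta+2\eta\le\ln v_S+\epsilon/2.$$
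Since $e^{\epsilon/2}<1+\epsilon$, the point $x_t$ has the required accuracy, and $f_{\mathbb P_{t+1}}(x_t)$ provides the estimate of $v_S$.

If iteration $t$ does not stop, put $D=\phi_{t+1}-\phi_t+2\zeta$ and $\omega=\|\ln x_t-\ln x_{t+1}\|_\infty$. The Lipschitz property gives
$$\phi_t+\eta/2<\Phi_{t+1}(x_t)\le\phi_{t+1}+\zeta+\Lambda\omega,$$
so $\eta/2\le D+\Lambda\omega$. At the midpoint $\bar x$ of $x_t$ and $x_{t+1}$,
$$\tfrac12\big(R(x_t)+R(x_{t+1})\big)-R(\bar x)\ge\ln\cosh(\omega/2).$$
Together with $\phi_t\le\Phi_t(\bar x)$ and convexity, this gives $D\ge(2\eta/B)\ln\cosh(\omega/2)$.

Either $D\ge\eta/4$ or $\omega\ge\eta/(4\Lambda)$, and in both cases $D\ge D_0$. Thus $\phi_t$ increases by at least $D_0/2=\Omega(\epsilon^3/B)$. As $|\phi_t|$ is polynomially bounded, so is the number of iterations. ∎

## Appendix D. Proof of the Hardness Results

We use three known results.

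- Partition and Exact Cover are NP-complete [20].
- For any graph, the polytope $\{t\in[0,1]^d:t_j+t_k\le1\text{ for all edges }jk\}$ has its vertices in $\{0,\frac12,1\}^d$ [21].
- For some $c>0$, it is NP-hard to approximate the independence number of graphs of maximum degree three within a factor $1+c$ [22].

We also use the following identity for a positive random variable $W$ with mean $A$:
$$\sqrt A-\mathbb E\sqrt W=\frac1{2\sqrt A}\,\mathbb E\frac{(W-A)^2}{(\sqrt W+\sqrt A)^2}.\tag{9}$$

***Proof of Theorem 3.*** In (a) and (b), let $m=d$, let $r_{ij}=0$ for $i\ne j$, and set all variance bounds to one, which makes them vacuous. Then $L=\sqrt W$, where $W=\sum_j1/(r_{jj}x_j)$.

(a) The use of Partition follows earlier hardness proofs for sums with given marginals; see [15]. Let $w_1,\dots,w_d$ be positive integers with even sum. Let $r_{jj}\in[1/(1+w_j),1]$, with its mean fixed at the midpoint, and let $\mathcal X=[1/2,1]^d$. Assumption 2 holds with $x_j^\circ=\tau=1/2$, and $x=\mathbf 1$ is safe and optimal.

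The loss is convex in $(r_{jj})_j$. Rounding each entry to the endpoints of its range, while preserving conditional means, therefore does not decrease the expected loss. We may thus take $W=d+\sum_jw_j\chi_j$, where the $\chi_j$ are arbitrarily dependent Bernoulli$(1/2)$ variables. The mean $A=d+\frac12\sum_jw_j$ is an integer, and $W\le2A$.

If a partition exists, selecting each of its two sides with probability $1/2$ gives $W\equiv A$, so $v_S=\sqrt A$. Otherwise $|W-A|\ge1$ always, and (9) gives $v_S\le\sqrt A\,(1-1/(12A^2))$. An accuracy with $\log(1/\epsilon)=O(\log A)$ separates the two cases.

(b) Take a graph with $d$ vertices, maximum degree three and independence number $\iota$. Let $r_{jj}\in[1/18,10/9]$ have mean one, and let
$$\mathcal X=\{x\in[4/5,1]^d:\ x_j+x_k\le9/5\text{ for all edges }jk\}.$$
Assumption 2 holds with $x_j^\circ=4/5$ and $\tau=1/9$.

Since $\theta=1$, the set $\mathcal P(x)$ restricts $r_{jj}$ to $[a,b]$, where $a=1/18$ and $b=\min\{10/9,1/x_j\}\ge1$. On this interval $1/r\le(a+b-r)/(ab)$, with equality at the endpoints. The largest possible mean of $1/(r_{jj}x_j)$ is therefore
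$$\psi(x_j)=\min\Big\{\frac{27}{10x_j},\ \frac{18}{x_j}-17\Big\}\ge1.$$
We claim that
$$\min_{x\in\mathcal X}\sum_j\psi(x_j)=\Psi:=\frac{27d-19\iota}8.\tag{10}$$
The value $\Psi$ is attained by setting $x_j=1$ on a maximum independent set and $x_j=4/5$ elsewhere.

For the lower bound, replace the two convex branches of $\psi$ by their tangents at $4/5$ and $1$. This gives the concave minorant
$$h(y)=\min\Big\{\frac{27}8-\frac{135}{32}\Big(y-\frac45\Big),\ 1+18(1-y)\Big\},$$
with $h(4/5)=27/8$, $h(9/10)=14/5$ and $h(1)=1$. The sum $\sum_jh(x_j)$ is minimized at a vertex of $\mathcal X$. By half-integrality applied to $t_j=5x_j-4$, the coordinates of that vertex lie in $\{4/5,9/10,1\}$.

Let $I$ and $J$ be the sets of coordinates equal to $1$ and $9/10$, respectively. The set $I$ is independent and has no neighbor in $J$. The set $J$ contains an independent set of size at least $|J|/4$. Hence $|I|+|J|/4\le\iota$. Since $23/40\le19/32$,
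$$\sum_jh(x_j)=\frac{27d}8-\frac{19}8|I|-\frac{23}{40}|J|\ge\Psi,$$
which proves (10).

By Jensen's inequality, the coupled loss at $x$ is at most $(\sum_j\psi(x_j))^{1/2}$. Independent endpoint laws give $\mathbb EW=\sum_j\psi(x_j)\ge d$ and $\operatorname{var}W=O(d)$. By (9), they attain this bound up to a factor $1-O(1/d)$. Thus $|v_C^2-\Psi|=O(1)$.

A $(1+\epsilon_0)$-approximation of $v_C$ therefore determines $\iota$ within $O(\epsilon_0d+1)$. Since $\iota\ge d/4$, and graphs of bounded size can be solved exactly, this contradicts [22] for small $\epsilon_0$.

(c) Let $S_1,\dots,S_n$ be an instance of Exact Cover, and put $h=1/(2n)$. Use one resource and the scenarios $0,\dots,n+1$. For any set $T$ of scenarios, a user with requirement $1+\mathbf 1_T$ lets us restrict $\mathbb P(T)$ to an interval and bound $\mathbb P(T)(1-\mathbb P(T))$ from above. With one user for each condition, impose:

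1. $p_0=(1-h)/2$;
2. for each $1\le k\le n$, $p_0+p_k\in[(1-h)/2,(1+h)/2]$, with variance bound $(1-h^2)/4$;
3. for each ground element $e$, $\sum_{k:\,e\in S_k}p_k=h$.

Given condition 1, condition 2 holds exactly when $p_k\in\{0,h\}$. Condition 3 then says that the sets with $p_k=h$ form an exact cover. Scenario $n+1$ takes the remaining mass, which is nonnegative because $nh=1/2$. Hence $\mathcal P\ne\emptyset$ if and only if an exact cover exists. ∎
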